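# Rigidity, Stability and Counterexamples for Semigroup Regularization in Diffeomorphic Image Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffeomorphic image registration often represents a deformation as the flow of a stationary velocity field. Matinkia and Ray proposed to learn this flow by penalizing violations of a single rule, $\phi_{2t-1}=\phi_t\circ\phi_{t-1}=\phi_{t-1}\circ\phi_t$, and stated that every differentiable solution with $\phi_0=Id$ is a flow. In this paper, we show that the statement is false, even for $C^\infty$ families of diffeomorphisms of $\mathbb R^3$, and we replace it with a quantitative theorem. Suppose the displacement is bounded in $C^k$, $k\ge7$, and the deformation lies within a fixed distance of some flow, which may be far from the identity. Then a residual $\varepsilon$ in the rule forces the deformation to consist of diffeomorphisms and to solve an autonomous ODE up to an error $O(\varepsilon^{1-3/k})$. No exponent above $1-1/k$ is possible. The distance condition holds automatically along any $C^k$-bounded training path that starts at the identity and keeps the residual small.

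## 1 Introduction

Diffeomorphic image registration (DIR) aligns two images by a smooth map with a smooth inverse. A standard way to obtain such a map is to integrate a stationary velocity field by scaling and squaring [1]. The SGDIR method of Matinkia and Ray [2, 3] removes the integration. A network outputs a deformation $\phi_t$ for every $t\in[-1,1]$, and the semigroup law is penalized only at the time pairs $(t,t-1)$, in both orders.

The justification is Proposition 1 of [2], which we call the *SGDIR claim*: a differentiable family that satisfies this restricted law and $\phi_0=Id$ is a one-parameter group of diffeomorphisms. Its proof has two gaps. Lemma 1 of [2] passes invertibility to a limit, and Corollary 1 of [2] assumes that an invertible composition $\phi_s\circ\phi_t$ belongs to the family. The claim also concerns only exact solutions, whereas a trained model has a positive residual.

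In this paper, we show that neither gap can be closed as the claim stands, and we prove a corrected statement that also covers positive residuals. Our contributions are as follows:

- We prove that the restricted law is rigid and stable near flows, in every dimension, without assuming invertibility or small displacement (Proposition 1).
- We deduce a guarantee along training paths that start at the identity (Corollary 1).
- We disprove the SGDIR claim in dimension three. An analytic solution can collapse space to a point. A differentiable solution supported in a cube can be arbitrarily close to the identity without being a flow. A $C^\infty$ solution consisting of diffeomorphisms need not be a flow either (Propositions 2–4).
- We show that the best stability exponent lies between $1-3/k$ and $1-1/k$ (Proposition 5).

## 2 Related Works

### 2.1 Learning-Based Methods

The SGDIR claim reappears as Theorem 1 of [3], again argued through invertibility and closure under composition. The later paper [4] treats non-autonomous flows under cocycle constraints imposed on a two-dimensional set of time pairs. Here the pairs lie on two segments, and every pair contains a time of modulus at least $1/2$. One therefore cannot recover an ODE by differentiating the law in one time while holding the other fixed.

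### 2.2 Functional Equations on Restricted Domains

For translations $\phi_t(x)=x+f(t)$, the restricted law becomes
$$f(s)=f\left(\tfrac{s+1}2\right)+f\left(\tfrac{s-1}2\right).\tag{1}$$
Paneah [5] proved that $C^1$ solutions of Eq. 1 are linear, and Shalit [6] constructed continuous nonlinear solutions. These are the closest earlier results known to us. The end of Lemma 4 is a quantitative form of the averaging argument for $C^1$ solutions. Proposition 3 strengthens Shalit's conclusion from continuous to everywhere differentiable. Propositions 1 and 4 concern maps that need not commute, so they do not reduce to Eq. 1.

We borrow several standard devices. Absorbing a quadratic error by interpolation is familiar from Nash–Moser theory, and Lemma 4 uses a linear form of scaling and squaring [1]. Proposition 4 uses infinite products of disjointly supported conjugates, as in Mather [7], together with fragmentation [8] and ping-pong estimates [9]. The lacunary sums in Proposition 5 are of the kind used by Artin [10] for the duplication formula.

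## 3 Preliminaries

A *deformation* is a map $\phi:\mathbb R^d\times[-1,1]\to\mathbb R^d$, written $\phi_t(x)$, with $\phi_0=Id$. It is a *flow* if it is the restriction of a one-parameter group of bijections. A pair $a,b\in[-1,1]$ is *admissible* if $|a-b|=1$. The composition rule of [2] is
$$\phi_{a+b}=\phi_b\circ\phi_a\qquad\text{for all admissible }(a,b).\tag{2}$$
We define the residual and the distance to flows by
$$\varepsilon(\phi)=\sup_{(a,b)\text{ admissible}}\|\phi_{a+b}-\phi_b\circ\phi_a\|_\infty,\qquad \delta(\phi)=\inf_{\chi\text{ a flow}}\|\phi-\chi\|_\infty .$$

Let $\mathcal B^k_M$ be the set of deformations with $\|\phi-Id\|_{C^k}\le M$, where derivatives are taken jointly in $(x,t)$. A model $\phi_t(x)=x+t\mathbf F(x,t)$ with $\mathbf F$ bounded in $C^k$ belongs to such a class.

We use the Landau–Kolmogorov inequality, valid on $\mathbb R^d$ and on a fixed compact interval:
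$$\|Df\|_\infty\le C\|f\|_\infty^{1-1/q}\|f\|_{C^q}^{1/q}.\tag{3}$$

## 4 Proposed Guarantee

**Proposition 1.** *Let $d\ge1$, $k\ge7$ and $M>0$. There are $\delta_0,C>0$, depending only on $d,k,M$, with the following property. Let $\phi\in\mathcal B^k_M$ satisfy $\delta(\phi)\le\delta_0$. Put $\mathbf v=\partial_t\phi|_{t=0}$, and let $\psi$ be the flow of $\mathbf v$. Then*
$$\|\phi-\psi\|_\infty+\|\partial_t\phi-\mathbf v\circ\phi\|_\infty\le C\,\varepsilon(\phi)^{1-3/k},\tag{4}$$
*and every $\phi_t$ is a diffeomorphism with $\det D\phi_t\ge1/C$. In particular, if $\phi$ satisfies Eq. 2, then $\phi=\psi$.*

*Proof.* See Appendix 7.1. ∎

The threshold $\delta_0$ does not depend on the residual. Hence a model with small residual is either very close to a flow or at distance more than $\delta_0$ from all flows. A continuous path cannot cross this gap.

**Corollary 1.** *For $k\ge7$ there is $\varepsilon_0=\varepsilon_0(d,k,M)>0$ with the following property. Let $(\phi^\theta)_{0\le\theta\le1}$ be a path in $\mathcal B^k_M$, continuous in the uniform norm, that starts at the identity deformation or at any other flow. If $\varepsilon(\phi^\theta)\le\varepsilon_0$ for all $\theta$, then the conclusions of Proposition 1 hold for every $\phi^\theta$.*

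*Proof.* Choose $\varepsilon_0$ with $C\varepsilon_0^{1-3/k}\le\delta_0/2$. The continuous function $\theta\mapsto\delta(\phi^\theta)$ starts at $0$. By Eq. 4 it takes no value in $(\delta_0/2,\delta_0]$, so it never exceeds $\delta_0/2$. ∎

**Remark 1.** The expected regularization loss of [2] is
$$\mathcal L=\int_0^1\big(\|\phi_{2t-1}-\phi_t\circ\phi_{t-1}\|_2+\|\phi_{2t-1}-\phi_{t-1}\circ\phi_t\|_2\big)\,dt.$$
We take these norms over $\mathbb R^d$. They equal the norms over the image domain if $\phi_t=Id$ outside it. On $\mathcal B^k_M$ both residuals are uniformly bounded and Lipschitz in $(x,t)$. One of them therefore has size at least $\varepsilon/2$ on a box of side $c\varepsilon$, which gives $\varepsilon(\phi)\le C\mathcal L^{2/(d+4)}$. Thus Eq. 4 also bounds the ODE error by a power of the loss.

## 5 Counterexamples

Here we examine what happens without the hypotheses of Proposition 1. Each of Propositions 2–4 disproves the SGDIR claim.

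### 5.1 Loss of Invertibility

**Proposition 2.** *The analytic deformation $\phi_t(x)=(2\cos\pi t-1)x$ of $\mathbb R^3$ satisfies Eq. 2, but $\phi_{1/3}\equiv0$ and $\det D\phi_1=-27$.*

*Proof.* For $m(t)=2\cos\pi t-1$ we have $m(0)=1$ and $m(t)m(t-1)=1-4\cos^2\pi t=m(2t-1)$. Also $m(1/3)=0$ and $m(1)=-3$. ∎

### 5.2 Effect of Time Regularity

Differentiability is insufficient even for invertible, compactly supported deformations near the identity.

**Proposition 3.** *Eq. 1 has an everywhere differentiable nonlinear solution. For every cube $\Omega\subset\mathbb R^3$ and every $\eta>0$, there is a jointly differentiable deformation that satisfies Eq. 2 and $\|\phi-Id\|_\infty\le\eta$, consists of $C^\infty$ diffeomorphisms supported in $\Omega$, and is not a flow.*

*Proof.* See Appendix 7.2. ∎

### 5.3 Effect of Large Deformations

In view of Paneah's theorem, one might try to repair the claim by assuming smoothness and invertibility. This also fails.

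**Proposition 4.** *There is a $C^\infty$ deformation of $\mathbb R^3$ that satisfies Eq. 2, consists of orientation-preserving diffeomorphisms, and is not a flow.*

*Proof.* See Appendix 7.3. ∎

The displacement in this example is unbounded. Conjugation gives an example on an open cube, with no control of derivatives at the boundary.

### 5.4 Limit on the Exponent

**Proposition 5.** *In Proposition 1, the exponent cannot be replaced by one larger than $1-1/k$, even if the left side of Eq. 4 is replaced by $\delta(\phi)$.*

*Proof.* See Appendix 7.4. ∎

## 6 Conclusion

The composition rule of SGDIR does not characterize flows. Under a $C^k$ bound it does characterize them within a fixed neighborhood of the set of flows, and there its residual controls the ODE error.

We have not decided whether $\mathcal B^k_M$ can contain an exact solution far from every flow. The range $1\le k\le6$ and the exact exponent also remain open. Our results concern the continuum model and do not include errors from grid interpolation.

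## References

[1] V. Arsigny, O. Commowick, X. Pennec, and N. Ayache. A log-Euclidean framework for statistics on diffeomorphisms. In *MICCAI*, pages 924–931, 2006.

[2] M. Matinkia and N. Ray. Learning diffeomorphism for image registration with time-continuous networks using semigroup regularization. arXiv:2405.18684, 2024.

[3] M. Matinkia and N. Ray. Learning diffeomorphism for medical image registration with time-embedded architectures using semigroup regularization. In *CVPR*, 2026.

[4] M. Matinkia and N. Ray. Two-parameter flow map learning for continuous-time diffeomorphic image registration. arXiv:2609.10789, 2026.

[5] B. Paneah. On the overdeterminedness of some functional equations. *Discrete and Continuous Dynamical Systems*, 10:497–505, 2004.

[6] O. M. Shalit. Conjugacy of P-configurations and nonlinear solutions to a certain conditional Cauchy equation. *Banach Journal of Mathematical Analysis*, 3(1), 2009. arXiv:0804.4764.

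[7] J. N. Mather. The vanishing of the homology of certain groups of homeomorphisms. *Topology*, 10:297–298, 1971.

[8] A. Banyaga. *The Structure of Classical Diffeomorphism Groups*. Kluwer, 1997.

[9] J. Tits. Free subgroups in linear groups. *Journal of Algebra*, 20:250–270, 1972.

[10] E. Artin. *The Gamma Function*. Holt, Rinehart and Winston, 1964.

## 7 Appendix

### 7.1 Proof of Proposition 1

Four lemmas treat the linearization of Eq. 2 along an orbit. The nonlinear statement follows them.

Fix an integer $q\ge2$ and $\omega\ge0$. For continuous $f:\mathbb R\to\mathbb C$, put
$$\|f\|=\sup_\tau e^{-\omega|\tau|}|f(\tau)|,\qquad U_af=f(\cdot+a),$$
so that $\|U_a\|\le e^{\omega|a|}$. In Lemmas 1–4, $0<\varepsilon<1/2$, and $h_t(\tau)$ is a $C^q$ function on $[-1,1]\times\mathbb R$ satisfying
$$\|\partial_t^i\partial_\tau^jh_t\|\le1\quad(i+j\le q),\qquad h_0=\partial_th|_{t=0}=0,\tag{5}$$
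$$\|h_{a+b}-h_a-U_ah_b\|\le\varepsilon\qquad\text{for admissible }(a,b).\tag{6}$$
Constants depend only on $q$ and $\omega$, and $O(\cdot)$ refers to the norm above. We write $X\preceq Y$ if $X\le C_\eta\varepsilon^{-\eta}Y$ for every $\eta>0$. Set
$$\beta=1-\frac1q,\qquad \Delta_t=h_t-(1+U_{t/2})h_{t/2},\qquad p(t)=1-|t|.$$

The function $\Delta_t$ is the linearized error of one squaring step. We show that it is nearly periodic, with a period that changes with $t$. A nonconstant function of this kind oscillates rapidly in $t$ when $\tau$ is large, and iterating Eq. 6 rules this out.

**Lemma 1.** *For all $t\in[-1,1]$, we have $(1-U_{p(t)})\Delta_t=O(\varepsilon)$.*

*Proof.* Write $\approx$ for equality up to $O(\varepsilon)$. Comparing the two orders in Eq. 6 gives $(1-U_b)h_a\approx(1-U_a)h_b$ for admissible pairs.

Let $\sigma=1$ if $t\ge0$ and $\sigma=-1$ otherwise. Put $b=t/2$, $a=b-\sigma$ and $c=a+b=t-\sigma$. Both $(a,b)$ and $(c,t)$ are admissible. Hence
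$$(1-U_b)h_c\approx(1-U_a)h_b+U_a(1-U_b)h_b=(1-U_c)h_b,$$
and
$$(1-U_c)\Delta_t\approx(1-U_t)h_c-(1+U_b)(1-U_b)h_c=0.$$
Since $|c|=p(t)$ and $1-U_{-c}=-U_{-c}(1-U_c)$, the lemma follows. ∎

**Lemma 2.** *For each $t$ and each integer $n\ge0$, there are $\theta_\nu\in[0,1]$ and functions $f_{\nu l}=O(1)$ such that, for all $r$ with $|t+r|\le1$,*
$$\Delta_{t+r}=\sum_{\nu=1}^{3\cdot2^n}\sum_{l=0}^{q-1}r^lU_{\theta_\nu r}f_{\nu l}+O\big(2^n\varepsilon+2^n(2^{-n}|r|)^q\big).\tag{7}$$

*Proof.* We construct points $z_i=\kappa_i+i2^{-n}s$, $0\le i\le2^n$, where $|\kappa_i|\le1/2$ and $\kappa_i$ is independent of $s\in[-1,1]$, such that $|z_{i+1}-z_i|\le1$ and
$$h_s=\sum_{i<2^n}U_{z_i}h_{z_{i+1}-z_i}+O(2^n\varepsilon).\tag{8}$$
For $n=0$, take $z_0=0$ and $z_1=s$. To pass to the next level, insert $(z_i+z_{i+1})/2\pm1/2$ between $z_i$ and $z_{i+1}$ in the list. Choose the sign so that $|(\kappa_i+\kappa_{i+1})/2\pm1/2|\le1/2$.

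With either sign, the two new increments form an admissible pair. Since $|z_i|\le3/2$, each insertion costs at most $e^{3\omega/2}\varepsilon$ by Eq. 6. There are $2^n-1$ insertions, which proves Eq. 8.

Apply Eq. 8 to the three terms of $\Delta_{t+r}$. In each summand, the translation parameter is bounded and affine in $r$, with slope in $[0,1]$. The time argument of $h$ is affine in $r$, with slope at most $2^{-n}$. Taylor expansion in this time argument at $r=0$ gives Eq. 7. ∎

**Lemma 3.** *For $|t|\le1/2$ and $|a|\le1$, we have $\|(U_a-1)\Delta_t\|\preceq\varepsilon^\beta$.*

*Proof.* Put $p=p(t)\in[1/2,1]$. For an integer $m$ with $1\le|m|\le\varepsilon^{-1/q}$, define
$$\xi=\frac{2\pi m}p,\qquad P_m=\frac1p\int_0^pe^{-\mathrm i\xi\tau}U_\tau\,d\tau,\qquad f=P_m\Delta_t.$$
We first bound $f$. A change of variables gives
$$(U_a-e^{\mathrm i\xi a})P_m=\frac{e^{\mathrm i\xi a}}p\Big(\int_0^ae^{-\mathrm i\xi\tau}U_\tau\,d\tau\Big)(U_p-1).$$
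Together with Lemma 1, this yields, for $|a|\le1$,
$$\|(1-U_a)P_m\|\le C|m||a|,\qquad U_af=e^{\mathrm i\xi a}f+O(\varepsilon),\qquad P_mf=f+O(\varepsilon).\tag{9}$$

Let $j>q$ be an integer. With $\sigma$ as in Lemma 1, put $\ell=\sigma/(4j|m|)$ and $p_i=p(t+i\ell)=p-i|\ell|$ for $0\le i\le j$. Consider
$$\Pi=P_m^j\prod_{i=1}^j(1-U_{p_i}),\qquad \Sigma=\sum_{i=0}^j(-1)^i\binom ji\Delta_{t+i\ell}.$$
All these operators commute, and $\|\Pi\|\le C^j$.

*Lower bound.* By Lemma 1, $\Pi$ annihilates the terms of $\Sigma$ with $i\ge1$, up to $O(C^j\varepsilon)$. Applying Eq. 9 to the remaining term gives
$$\Pi\Sigma=\prod_{i=1}^j(1-e^{\mathrm i\xi p_i})\,f+O(C^j\varepsilon).$$
The angle $i|\xi\ell|=\pi i/(2jp)$ lies in $(0,\pi]$, so $|1-e^{\mathrm i\xi p_i}|\ge i/j$. The product therefore has modulus at least $j!/j^j\ge e^{-j}$.

*Upper bound.* Substitute Eq. 7 into $\Sigma$, with $r=i\ell$. For $V=U_{\theta_\nu\ell}$ and $l<q$,
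$$\sum_{i=0}^j(-1)^i\binom ji(i\ell)^lV^i=\ell^l\Big(V\frac d{dV}\Big)^l(1-V)^j=(1-V)^{j-q}R(V),$$
where $R$ is a polynomial of degree at most $q$ with coefficients $O(j^q)$. By Eq. 9, $\|P_m(1-V)\|\le C/j$. After multiplication by $\Pi$, this operator thus has norm at most $C^jj^{2q-j}$. Absorbing $j^{2q}$ into $C^j$ and comparing the two bounds, we get
$$\|f\|\le C^j\,2^n\big(\varepsilon+(2^n|m|)^{-q}+j^{-j}\big).$$

Choose $n\ge0$ with $\varepsilon^{-1/q}\le2^n|m|<2\varepsilon^{-1/q}$. Let $j$ be the least integer above $q$ with $j^{-j}\le\varepsilon$. Then $j=o(\log(1/\varepsilon))$ as $\varepsilon\to0$, so $C^j\preceq1$. Consequently,
$$\|P_m\Delta_t\|\preceq\varepsilon^\beta/|m|.\tag{10}$$

*Summation.* Fix $\tau_0\in\mathbb R$ and a function $\zeta\in C_c^\infty(\mathbb R)$ whose integer translates sum to $1$. Define
$$F(\tau)=e^{-\omega|\tau_0|}\sum_{l\in\mathbb Z}\zeta(\tau/p+l)\,\Delta_t(\tau_0+\tau+lp).$$
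This function is $p$-periodic and has bounded $C^q$ norm. By Lemma 1, it differs from $e^{-\omega|\tau_0|}\Delta_t(\tau_0+\tau)$ by at most $C\varepsilon$ on $[-1,1]$.

By Eq. 10, its Fourier coefficients satisfy $|\hat F(m)|\preceq\varepsilon^\beta/|m|+\varepsilon$ for $1\le|m|\le\varepsilon^{-1/q}$. For larger $|m|$, they satisfy $|\hat F(m)|\le C|m|^{-q}$. Hence $\sum_{m\ne0}|\hat F(m)|\preceq\varepsilon^\beta$, and so $|F(a)-F(0)|\preceq\varepsilon^\beta$. The bounds are uniform in $\tau_0$, which proves the lemma. ∎

**Lemma 4.** *For all $t\in[-1,1]$, we have $\|h_t\|+\|\partial_th_t\|\preceq\varepsilon^{\beta^3}$.*

*Proof.* Fix $|a|\le1$, and put $g_t=(U_a-1)h_t$ and $G_t=(U_a-1)\Delta_t$. Apply Eq. 3 in $t\in[-1/2,1/2]$, for each $\tau$ separately. Lemma 3 gives $\|\partial_tG_t\|\preceq\varepsilon^{\beta^2}$. Since $G_0=0$, we have $\|G_t\|\preceq|t|\varepsilon^{\beta^2}$ on this interval.

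Iterating the definition of $\Delta$ gives
$$g_t=\sum_{n<N}M_nG_{t/2^n}+M_Ng_{t/2^N},\qquad M_n=\sum_{i<2^n}U_{it/2^n}.$$
Here $\|M_n\|\le C2^n$, and $\|g_s\|\le Cs^2$ by Eq. 5. Taking $N=\lceil\log_2(1/\varepsilon)\rceil$ shows that $\|g_t\|\preceq\varepsilon^{\beta^2}$ for $|t|\le1/2$.

For $|t|>1/2$ and $\sigma=\operatorname{sign}t$, Eq. 6 gives
$$g_t=g_{2t-\sigma}-U_tg_{t-\sigma}+O(\varepsilon),\qquad |t-\sigma|<1/2.$$
The map $t\mapsto2t-\sigma$ doubles the distance to $\sigma$. If $1-|t|\ge\varepsilon$, it reaches $[-1/2,1/2]$ within $N$ steps. The remaining times are covered by the Lipschitz bound in Eq. 5. Thus $\|g_t\|\preceq\varepsilon^{\beta^2}$ for all $t$, uniformly in $a$.

Put $s_\pm=(s\pm1)/2$ and $r_s=h_s-h_{s_+}-h_{s_-}$. By Eq. 6 and the last bound, $\|r_s\|\preceq\varepsilon^{\beta^2}$. With primes denoting time derivatives, Eq. 3 gives $\|r'_s\|\preceq\varepsilon^{\beta^3}$. Now iterate
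$$h'_s=\tfrac12(h'_{s_+}+h'_{s_-})+r'_s$$
$N$ times. Up to an error $N\sup_s\|r_s'\|$, this expresses $h'_s$ as the average of $h'$ at $2^N$ points $t_i+2^{-N}s$, with $t_i$ independent of $s$. Therefore
$$\|h'_s-h'_0\|\le2^{-N}+2N\sup_s\|r_s'\|\preceq\varepsilon^{\beta^3}.$$
Since $h'_0=h_0=0$, the lemma follows. ∎

**Proof of Proposition 1.** Constants now depend on $d,k,M$. Put $q=k-1$, $\alpha=1-3/k$, $u=\phi-\psi$ and $\mu=\|u\|_\infty$. The field $\mathbf v$ is bounded in $C^q$, and hence so is $u$. By Eq. 3, $\|D_xu\|_\infty\le C\mu^{1-1/q}$.

We first show that $\mu$ is small. Take a flow within distance $\eta=2\delta_0\le1$ of $\phi$. Since the maps $\phi_s$ are uniformly Lipschitz, $\|\phi_{t+s}-\phi_s\circ\phi_t\|_\infty\le C\eta$ whenever $s,t,s+t\in[-1,1]$. Taylor expansion in $s$ gives
$$|s|\,\|\partial_t\phi_t-\mathbf v\circ\phi_t\|_\infty\le C(\eta+s^2).$$
Choose $|s|=\sqrt\eta$ with $st\le0$. Gronwall's inequality yields $\mu\le C\sqrt{\delta_0}$.

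Next, expand $\phi_b(\psi_a(y)+u_a(y))$ to first order and replace $D\phi_b$ by $D\psi_b$. For admissible $(a,b)$, this gives
$$\big|u_{a+b}(y)-D\psi_b(\psi_a(y))\,u_a(y)-u_b(\psi_a(y))\big|\le CE,\qquad E=\varepsilon(\phi)+\mu^{2-1/q}.\tag{11}$$

Fix $x$, and define
$$x_\tau=\psi_\tau(x),\qquad A_\tau=D\psi_\tau(x),\qquad h_t(\tau)=A_{\tau+t}^{-1}\,u_t(x_\tau).$$
Let $\omega=\omega(d,M)$ bound the operator norm of $D\mathbf v$. We have $\dot x_\tau=\mathbf v(x_\tau)$ and $\frac d{d\tau}A_\tau^{-1}=-A_\tau^{-1}D\mathbf v(x_\tau)$. It follows that all derivatives of $h$ up to order $q$ are bounded by $Ce^{\omega|\tau|}$. By the choice of $\mathbf v$, both $h$ and $\partial_th$ vanish at $t=0$.

Set $y=x_\tau$ in Eq. 11 and multiply by $A_{\tau+a+b}^{-1}$. Since $A_{\tau+a+b}=D\psi_b(x_{\tau+a})A_{\tau+a}$, we obtain
$$\|h_{a+b}-h_a-U_ah_b\|\le CE.$$
Thus, after division by a constant, each coordinate of $h$ satisfies Eqs. 5 and 6.

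We have $\alpha=(q-2)/(q+1)<(1-1/q)^3$, because $(q-1)^3(q+1)-q^3(q-2)=2q-1>0$. Lemma 4 therefore gives $\|h_t\|+\|\partial_th_t\|\le CE^\alpha$. This bound is trivial when $E$ is bounded away from zero, and follows by a limit when $E=0$. Evaluating at $\tau=0$ and taking the supremum over $x$, we find
$$\mu+\|\partial_tu\|_\infty\le C\varepsilon(\phi)^\alpha+C\mu^{(2-1/q)\alpha}.$$

For $k\ge7$, the last exponent is at least $\frac{11}6\cdot\frac47=\frac{22}{21}$. If $\delta_0$ is small, the last term is at most $\mu/2$ and can be absorbed. Eq. 4 follows, since $\partial_t\phi-\mathbf v\circ\phi=\partial_tu+\mathbf v\circ\psi-\mathbf v\circ\phi$.

Finally, the derivative of $\psi_{-t}\circ\phi_t$ differs from the identity by at most $C\mu^{1-1/q}$, which is at most $1/2$ for small $\delta_0$. By the contraction principle this map is a diffeomorphism, and its Jacobian determinant is at least $2^{-d}$. Since $\det D\psi_t\ge e^{-d\omega}$, the remaining assertions follow. ∎

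### 7.2 Proof of Proposition 3

We first replace the two branches of Eq. 2 by any finite number of separated branches. Let $J=[-1,0]$. For $1\le j\le n$, put
$$\iota_j(s)=4^{-j}(s-1),\qquad J_j=\iota_j(J).$$
The $J_j$ are disjoint closed intervals in the interior of $J$. For a scalar function $f$ on $J$, let $E_jf$ equal $f\circ\iota_j^{-1}$ on $J_j$ and $0$ elsewhere.

**Lemma 5.** *Let $\gamma$ map $J$ into a group and be trivial outside the interiors of the $J_j$. Suppose that*
$$\gamma(s)=\prod_{j=1}^n\gamma(\iota_js)\qquad(s\in J),\tag{12}$$
*with pairwise commuting factors. Then $\phi_t=\prod_{i\ge1}\gamma(2^{-i}(t-1))$, $t\in[-1,1]$, extends $\gamma$ and satisfies Eq. 2, and $\phi_0$ is the identity. Only the factors with $i\le2n+1$ can be nontrivial. If $\gamma$ is nontrivial, then $\phi$ is not the restriction of a one-parameter group.*

*Proof.* For $i>2n+1$, the argument of $\gamma$ lies to the right of every $J_j$. For $t\in J$, the factors with odd $i$ are trivial, so Eq. 12 gives $\phi_t=\gamma(t)$.

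For $0<t<1$, write $t-1=2^{-l}(s-1)$ with $s\in J$ and $l\ge1$. The factors of $\phi_t$ are among those of $\phi_s$, so they commute. For $t=1$, all factors are trivial.

For every $t$, the first factor is $\phi_{(t-1)/2}$ and the product of the others is $\phi_{(t+1)/2}$. This proves Eq. 2. Finally, $\phi$ is trivial on $[-4^{-n},0]$, and a one-parameter group with this property is trivial. ∎

**Proof of Proposition 3.** Use three branches. Choose a smooth $\theta:J\to[0,1]$ that is compactly supported in the interior of $J$ and positive at a point $s_*\notin J_1\cup J_2\cup J_3$. Put $f_0=(E_1-E_2)\theta$ and, for $n\ge1$,
$$f_n=\begin{cases}E_3f_{n-1}&\text{if $n$ is a square},\\ \frac12(E_1+E_2)f_{n-1}&\text{otherwise}.\end{cases}$$
Then $\|f_n\|_\infty\le2^{\sqrt n-n}$. The sum $\sum_jf_n\circ\iota_j$ equals $f_{n-1}$ for $n\ge1$ and vanishes for $n=0$. Hence $\gamma=\sum_nf_n$ satisfies Eq. 12 in $(\mathbb R,+)$. It is nontrivial, since $\gamma(\iota_1s_*)=\theta(s_*)$.

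The support of $f_n$ is covered by intervals $\iota_{w_1}\cdots\iota_{w_{n+1}}(J)$ in which $w_i=3$ exactly when $n+1-i$ is a positive square. Let $n\ge4$ and $m=\lfloor\sqrt n\rfloor$. The first two occurrences of $3$ are at positions $n+1-m^2$ and $n+1-(m-1)^2$. These positions are at most $4\sqrt n$, and they determine $n$.

For $n'>n$, the words for $f_n$ and $f_{n'}$ therefore differ within their first $4\sqrt n$ letters. Each branch has slope at least $2^{-6}$, so
$$\operatorname{dist}(\operatorname{supp}f_n,\operatorname{supp}f_{n'})\ge2r_n,\qquad r_n=c\,2^{-24\sqrt n},$$
for an absolute constant $c>0$.

Given $s$, at most one $n\ge4$ satisfies $\operatorname{dist}(s,\operatorname{supp}f_n)<r_n$. Every other $n\ge4$ satisfies
$$|f_n(s')|\le2^{\sqrt n-n}r_n^{-2}|s'-s|^2\qquad\text{for all }s',$$
and these coefficients are summable. Thus $\gamma(s')$ is a finite sum of smooth functions plus $O(|s'-s|^2)$. In particular, $\gamma$ is differentiable at $s$.

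Lemma 5 now gives a differentiable nonlinear solution $f$ of Eq. 1 that vanishes on $[-4^{-3},0]$. Let $\psi$ be the flow of a nonzero smooth field supported in $\Omega$, and put $\phi_t=\psi_{\lambda f(t)}$ with $\lambda>0$ small. This deformation satisfies Eq. 2 and has the stated regularity, support and size. It is the identity on an interval of times but not at all times, so it is not a flow. ∎

### 7.3 Proof of Proposition 4

We build a smooth approximate solution of Eq. 12 from finitely many affine maps. Correcting it takes infinitely many modifications. We arrange for these to escape to infinity in space, so that the result stays smooth. Products of maps denote compositions.

**States.** Let $\mathcal R=\{0,\pm1\}^3\setminus\{0\}$. For $\xi\in\mathcal R$, every element of $\mathcal R\cap\xi^\perp$ is a sum of two linearly independent elements of that set. Indeed, the set has the form $\{\pm p,\pm p',\pm p\pm p'\}$ if $\xi$ has a zero coordinate, and the form $\{\pm p,\pm p',\pm(p+p')\}$ otherwise. Fix one such splitting in each case.

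Put $o_1=0$, $o_2=(1,2,4)$ and $\ell_i^\xi(x)=\xi\cdot(x-o_i)$. Note that $\xi\cdot o_2\ne0$ for all $\xi\in\mathcal R$. The vector fields in
$$\mathfrak a_\xi=\{\ell_1^\xi\,p+\ell_2^\xi\,p':\ p,p'\perp\xi\}$$
commute, and their time-one maps are $\exp X=Id+X$.

For a large number $N$, we define finitely many *states* $\sigma$. Each has a field $X_\sigma$ and two distinct *children*.

- A *shear* is a tuple $(i,v,\xi,e)$ with $i\in\{1,2\}$, orthogonal $v,\xi\in\mathcal R$, and $e\in\{0,1\}$. Its field is $N\ell_i^\xi v$. Its children are obtained by splitting $v$ if $e=0$, or splitting $\xi$ if $e=1$, and replacing $e$ by $1-e$.
- A *gate* is a tuple $(\xi,v,w)$ with $\xi\in\mathcal R$ and independent $v,w\in\mathcal R\cap\xi^\perp$. Its field is $N(\ell_1^\xi v+\ell_2^\xi w)$. Its children are the shears $(1,v,\xi,0)$ and $(2,w,\xi,0)$.

In every case, the fields of the two children commute and sum to $X_\sigma$. Write $g_\sigma=\exp X_\sigma$. A *chain* is a finite sequence of states, each a child of the preceding one.

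**Lemma 6.** *For large $N$ there is $\lambda_0>0$ with the following property. Let $\sigma_1=(\xi,v,w)$ be a gate, and let $\tau$ be a state with $X_\tau\in\mathfrak a_\xi$. To each chain $\nu=(\sigma_1,\dots,\sigma_n)$ one can assign diffeomorphisms $c_\nu(\lambda)$, jointly smooth in $x$ and $|\lambda|\le\lambda_0$, such that:*

1. *$c_{(\sigma_1)}(\lambda)=\exp(X_{\sigma_1}+\lambda X_\tau)$, and $c_\nu(0)=g_{\sigma_n}$ for every $\nu$.*
2. *The maps assigned to the two one-step extensions of $\nu$ commute, and their product is $c_\nu(\lambda)$.*
3. *On any compact set, all but finitely many $\nu$ satisfy $c_\nu(\lambda)=g_{\sigma_n}$ for every $\lambda$.*

*Proof.* **The basic move.** Each chain receives a diffeomorphism $W$, smooth in $\lambda$ and equal to $Id$ at $\lambda=0$. We set $c_\nu=WgW^{-1}$, where $g=g_{\sigma_n}$. The chain passes one map $W'$ to both extensions, chosen so that $W'gW'^{-1}=WgW^{-1}$. This ensures property 2.

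Suppose $W=VT$, where $T$ is supported in a closed set whose images under $g^j$, $j\in\mathbb Z$, are disjoint and locally finite. Define
$$Q_gT=\prod_{j\ne0}g^jT^{-1}g^{-j}.$$
Then $T^{-1}Q_gT$ is the same product over all $j\in\mathbb Z$, so it commutes with $g$. We may therefore take $W'=V\,Q_gT$. All choices below are independent of $\lambda$, so this move preserves smoothness in $\lambda$.

**Cones.** For $z\ne0$, put
$$K(z,r)=\{x\ne0:\operatorname{dist}(x,\mathbb Rz)\le r|x|\},\qquad G_\xi=\{x\ne0:|\xi\cdot x|\ge c|x|\}.$$
Among any five consecutive shears in a chain, there are four consecutive ones whose pairs $(v,\xi)$ are
$$(v_0,\xi_0),\quad(v_0,\xi_1),\quad(v_1,\xi_1),\quad(v_1,\xi_2).$$
Here $\xi_0,\xi_1$ span $v_0^\perp$, while $\xi_1,\xi_2$ span the different plane $v_1^\perp$. Hence $\xi_0,\xi_1,\xi_2$ span $\mathbb R^3$. By finiteness and compactness, we can choose $c>0$ and then $r>0$ so small that:

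- **(A)** For every $z\ne0$, among any five consecutive shears there is one with $K(z,r)\subset G_\xi$.
- **(B)** The thirteen double cones $K(v,r)$, $v\in\mathcal R$, are disjoint, and $K(v,r)\cap G_\xi=\emptyset$ whenever $v\perp\xi$.

Let $K$ be the union of these thirteen cones. In coordinates centered at its point $o_i$, a shear has iterates $g^jx=x+jN(\xi\cdot x)v$. For large $N$,
$$g^jx\in K(v,r/2),\qquad |g^jx|\ge2|j||x|\qquad(x\in G_\xi,\ j\ne0).\tag{13}$$
By (B) and Eq. 13, the basic move applies to any $T$ supported in $G_\xi\cap\{|x|\ge R\}$ with $R>0$. The map $Q_gT$ is then supported in $K(v,r/2)\cap\{|x|\ge2R\}$.

**The gate.** Let $g=g_{\sigma_1}$, and write $X_\tau=N(\ell_1^\xi p+\ell_2^\xi p')$. Define a linear map $A$ by
$$A\xi=\xi,\qquad Av=v+\lambda p,\qquad Aw=w+\lambda p'.$$
It is invertible for small $\lambda$ and preserves both functions $\ell_i^\xi$. Thus $AgA^{-1}=\exp(X_{\sigma_1}+\lambda X_\tau)$. We start with $W=A$, which gives property 1.

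Let $B$ be the union of the closed balls of radius $3\rho<1$ about $o_1$ and $o_2$. The field $X_{\sigma_1}/N$ is a nonzero multiple of $w$ at $o_1$, and of $v$ at $o_2$. Choose $\rho$ small and then $N$ large. For $x\in B$, $j\ne0$ and $i=1,2$, we obtain
$$g^jx-o_i\in K(v,r/2)\cup K(w,r/2),\qquad |g^jx-o_i|\ge|j|.\tag{14}$$
In particular, the sets $g^jB$ are disjoint and locally finite.

Take a smooth cutoff $\zeta$ supported in $B$ and equal to $1$ on the two balls of radius $2\rho$. For small $\lambda$, the map $T_0=Id+\zeta\cdot(A-Id)$ is a diffeomorphism supported in $B$. The map $T=AT_0^{-1}$ is the identity on both balls of radius $\rho$, and $\|DT-Id\|_\infty=O(|\lambda|)$. The basic move replaces $A=TT_0$ by
$$T\,Q_gT_0=ZT,\qquad Z=T(Q_gT_0)T^{-1}.$$

**Removing $T$.** All states descending from a given child of the gate have the same center $o_i$. We translate this center to $0$.

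Choose a finite smooth partition of unity $\chi_1,\dots,\chi_m$ on $\mathbb R^3\setminus\{0\}$, homogeneous of degree zero, with $\chi_j$ supported in a cone $K(z_j,r/2)$. Put
$$F_j=Id+(\chi_j+\dots+\chi_m)\cdot(T-Id),\qquad F_{m+1}=Id,\qquad T_j=F_jF_{j+1}^{-1}.$$
Since $|Tx-x|\le C|\lambda||x|$, we have $\|DF_j-Id\|_\infty=O(|\lambda|)$. Choose $\lambda_0$ so small that all the maps $F_j$ and $F_1F_j^{-1}$ are diffeomorphisms carrying every $K(z,r/2)$ into $K(z,r)$. They are the identity on $\{|x|\le\rho\}$.

Then $T=T_1\cdots T_m$, and $T_j$ is supported in $K(z_j,r)\cap\{|x|\ge\rho\}$. By Eq. 14, $Z$ is supported in $K\cap\{|x|\ge\rho\}$.

Suppose a shear, with map $g$ and covector $\xi$, receives $W=ZT_1\cdots T_j$, where $j\ge1$ and $Z$ has this support property. If $K(z_j,r)\not\subset G_\xi$, pass on $W$ unchanged. Otherwise, replace $T_j$ by $Q_gT_j$. With $F=T_1\cdots T_{j-1}=F_1F_j^{-1}$, the result is
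$$W'=\big(Z\,F(Q_gT_j)F^{-1}\big)\,T_1\cdots T_{j-1}.$$
The first factor is again supported in $K\cap\{|x|\ge\rho\}$. By (A), no factor $T_j$ remains after $5m$ shears, along any chain.

**Moving $Z$ to infinity.** We now have $W=Z$, supported in $K\cap\{|x|\ge R\}$ for some $R\ge\rho$. This set is a union of thirteen disjoint closed pieces. The map $Z$ preserves each piece, by continuity from $\lambda=0$. It is therefore a commuting product of thirteen diffeomorphisms, one supported in each piece.

At each shear, apply the basic move to the product of the factors whose cones lie in $G_\xi$. This removes the support in those cones, and creates new support only in $K\cap\{|x|\ge2R\}$. By (A), after five shears the entire support lies in $K\cap\{|x|\ge2R\}$.

Thus $W$ is the identity on a ball whose radius tends to infinity with the length of the chain, uniformly in the chain and in $\lambda$. There are only finitely many maps $g_\sigma$, so property 3 follows. Finally, there are finitely many pairs $(\sigma_1,\tau)$, so one choice of $N$ and $\lambda_0$ serves them all. ∎

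**Proof of Proposition 4.** Fix an integer $L\ge1/\lambda_0$. For each state $\tau$, choose a gate $\hat\tau=(\xi,v,w)$ with $X_\tau\in\mathfrak a_\xi$. Introduce $L$ *correction letters* $(\tau,1),\dots,(\tau,L)$. Each has field $0$, and its children are $\hat\tau$ and the opposite gate $(\xi,-v,-w)$. A *letter* is a state or a correction letter. Give every letter $\sigma$ its own branch $\iota_\sigma$ from Appendix 7.2.

**The approximate solution.** Let $\theta:J\to[0,1]$ be smooth, compactly supported in the interior of $J$, and equal to $1$ on every $J_\sigma$. Put
$$\theta_\sigma=\sum_{\tau:\ \sigma\text{ is a child of }\tau}E_\tau\theta,\qquad \gamma^0(\iota_\sigma s)=\exp(\theta_\sigma(s)X_\sigma),$$
and let $\gamma^0=Id$ outside the $J_\sigma$. This is a smooth family.

Outside the $J_\sigma$, both sides of Eq. 12 are the identity. For $s\in J_\tau$, only the two children of $\tau$ contribute to the right side, and their product is $\exp((E_\tau\theta)(s)X_\tau)$. That side therefore lacks exactly the commuting factor
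$$\exp(e_\tau(s)X_\tau),\qquad e_\tau=E_\tau(\theta_\tau-\theta),\qquad |e_\tau|\le1.\tag{15}$$
This factor is trivial when $\tau$ is a correction letter. Moreover, if $\sigma$ is a child of $\tau$ and $\kappa$ is any letter, then
$$\gamma^0=g_\sigma\quad\text{and}\quad e_\sigma=0\qquad\text{on }\iota_\sigma\iota_\tau(J_\kappa).\tag{16}$$

**The corrections.** For each correction letter $\sigma_0=(\tau,i)$ and each $s\in J_\tau$, put $\lambda=e_\tau(s)/L$ and define
$$\gamma(\iota_{\sigma_0}s)=\exp(\lambda X_\tau),\qquad \gamma(\iota_{\sigma_n}\cdots\iota_{\sigma_1}\iota_{\sigma_0}s)=c_{(\sigma_1,\dots,\sigma_n)}(\lambda).$$
Here $(\sigma_1,\dots,\sigma_n)$ runs over the chains starting at $\hat\tau$, and the maps $c_\nu$ come from Lemma 6 for the pair $(\hat\tau,\tau)$. Elsewhere, set $\gamma=\gamma^0$.

Each word $\sigma_n\cdots\sigma_0$, $n\ge0$, contains exactly one correction letter, at its end. No such word is a prefix of another, so the modified intervals are disjoint.

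Near the endpoints of each modified interval, $\lambda=0$. There $\gamma=\gamma^0$, by property 1 and Eq. 16. By property 3, only finitely many modifications affect a given compact subset of $\mathbb R^3$. Hence $\gamma$ is jointly $C^\infty$. Each $\gamma(s)$ is a diffeomorphism by construction.

**Verification of Eq. 12.** There are three cases.

- At an unmodified point $s$, no point $\iota_\sigma s$ with $\sigma$ a state is modified. If $s\in J_\tau$ for a state $\tau$, its $L$ correction letters supply the missing factor in Eq. 15. Otherwise nothing is missing and no factor is modified.
- At a modified point with $n=0$, the nontrivial factors are $\exp(X_{\hat\tau}+\lambda X_\tau)$ and, by Eq. 16, $\exp(-X_{\hat\tau})$. They commute and have product $\exp(\lambda X_\tau)$.
- At a modified point with $n\ge1$, the correction letters contribute the identity, by Eq. 16. So do all states that are not children of $\sigma_n$. The two remaining factors satisfy Eq. 12 by property 2.

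The family $\gamma$ is nontrivial, because it takes the value $\exp(-X_{\hat\tau})$. Lemma 5 gives a $C^\infty$ family of diffeomorphisms that satisfies Eq. 2 and is not a flow. Its Jacobian determinants are positive, by continuity from $\phi_0=Id$. ∎

### 7.4 Proof of Proposition 5

Put $s_j(t)=\sin(2^j\pi(t+1))$ and $f_n=\sum_{j=0}^n2^{-j}s_j$. We have $s_j(2t-1)=s_{j+1}(t)$. Also, $s_j(t)+s_j(t-1)$ equals $2s_j(t)$ for $j\ge1$ and vanishes for $j=0$. Therefore
$$f_n(2t-1)-f_n(t)-f_n(t-1)=2^{-n}s_{n+1}(t).$$
Moreover, $\|f_n\|_{C^k}\le C2^{n(k-1)}$, $f_n(0)=f_n(1)=0$ and $f_n(1/2)=-1$.

For a unit vector $e$ and a small fixed $c>0$, the deformations
$$\phi_t(x)=x+c\,2^{-n(k-1)}f_n(t)\,e$$
belong to $\mathcal B^k_M$. They satisfy $\varepsilon(\phi)=c\,2^{-nk}$, and $\delta(\phi)\to0$ as $n\to\infty$. Since each $\phi_t$ is an isometry, comparison with any flow gives
$$3\delta(\phi)\ge\|\phi_1-\phi_{1/2}\circ\phi_{1/2}\|_\infty=2c\,2^{-n(k-1)}=2c^{1/k}\varepsilon(\phi)^{1-1/k}.$$
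Letting $n\to\infty$ excludes every larger exponent. ∎
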